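# SHARP CONVERSE DUALITY IN MULTIOBJECTIVE FRACTIONAL PROGRAMMING

Claude

*Autonomous unpublished manuscript*

Converse duality is studied for the Mond-Weir type dual, in Fritz John form, of a multiobjective fractional program. For twice continuously differentiable data, the hypotheses of Gulati and Ahmad (positive weights, linearly independent gradients and a definite Hessian) are replaced by two conditions that together are strictly weaker. These are shown to be the weakest possible hypotheses that involve only the weights, the gradients associated with the objectives and the Hessian of the Lagrangian. For positive weights and positively independent gradients, two more converse theorems are proved without second derivatives. One assumes a strict local extremum condition, and the other assumes pseudoconvexity and boundedness. The results remain valid when the weights are normalized.

**Keywords.** Multiobjective programming, fractional programming, converse duality, Fritz John conditions, exact penalty, efficiency.

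## 1. Introduction

Hanson (1961) and Huard (1962) proved converse duality theorems for the Wolfe dual of a scalar program. Craven and Mond (1971) derived such a theorem by applying the Fritz John conditions to the dual. Gulati and Ahmad (1998) used this method for the problem

$$(VFP)\qquad \text{Minimize } F(x)=\left(\frac{f_1(x)}{h_1(x)},\dots,\frac{f_k(x)}{h_k(x)}\right)\quad\text{subject to } g(x)\leqq 0. \tag{1}$$

Here $f,h:R^n\to R^k$ and $g:R^n\to R^m$ are differentiable, and $h_j$ is linear for $j>p$. On the feasible set $X$, every $h_j$ is positive and $f_1,\dots,f_p$ are nonnegative. Their Mond-Weir type dual is

$$(VMD)\qquad \text{Maximize } v=(v_1,\dots,v_k)$$

subject to

$$\sum_j u_j\big(\nabla f_j(y)-v_j\nabla h_j(y)\big)+\sum_i w_i\nabla g_i(y)=0, \tag{2}$$

$$f_j(y)-v_jh_j(y)\geqq 0,\quad j=1,\dots,k, \tag{3}$$

$$w^Tg(y)\geqq 0, \tag{4}$$

$$(v_1,\dots,v_p)\geqq 0,\quad (u,w)\geq 0. \tag{5}$$

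For vectors, $\leqq$ and $<$ are understood componentwise, while $a\leq b$ means $a\leqq b$ and $a\ne b$. Gradients are row vectors, and $Z$ denotes the feasible set of (VMD). With a point $\bar z=(\bar y,\bar u,\bar v,\bar w)\in Z$ we associate

$$\phi_j=f_j-\bar v_jh_j,\qquad G=\bar w^Tg,\qquad L=\bar u^T\phi+G,$$

the $k\times n$ matrix $A=\nabla\phi(\bar y)$ and, when it exists, the Hessian $H=\nabla^2L(\bar y)$. By (2), $\nabla L(\bar y)=0$.

Theorem 5 of Gulati and Ahmad (1998) states that an efficient solution $\bar z$ of (VMD) satisfies $\bar y\in X$ and $F(\bar y)=\bar v$. It assumes that the data have continuous second partial derivatives at $\bar y$, that $\bar u>0$, that the rows of $A$ are linearly independent (the proof uses all $k$ rows), and that $H$ is positive or negative definite. Thus it never applies when $k>n$ or when the problem is linear fractional.

The later converse theorems known to us go in other directions. Some concern second order or higher order duals (Yang et al., 2005; Sethi et al., 2023). Others assume that $\bar y$ is primal feasible (Oliveira et al., 2013, Theorem 4.6) or that a primal solution is already given (Jayswal et al., 2014; see also Li et al., 2024, Theorem 2.3).

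In this paper we determine all triples $(A,\bar u,H)$ for which the conclusion of Gulati and Ahmad is guaranteed. Put

$$C=\{d\in R^n: Ad\leqq 0,\ \bar u^TAd=0\}$$

and consider the following conditions.

**(I)** The rows of $A$ are *positively independent*, that is, $A^T\gamma=0$ and $\gamma\geqq0$ imply $\gamma=0$.

**(II)** For each nonzero $\beta\in C$ there is a $d\in C$ with $d^TH\beta<0$.

Under the same smoothness assumption, Theorem 1 shows that (I) and (II) suffice. Theorem 2 provides a counterexample for every triple that violates one of them.

Section 3 dispenses with second derivatives when $\bar u>0$ and (I) holds. Theorem 3 replaces (II) by a condition that holds, in particular, at every strict local extremum of $L$. Theorem 4 needs no such strictness. Under pseudoconvexity and boundedness assumptions it produces a primal efficient solution with value $\bar v$. Theorem 5 extends these results to the dual with the additional constraint $\sum_ju_j=1$, for which Gulati and Ahmad (1998, Remark 3) could not obtain converse duality.

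**Definition 1.** A point $\bar x\in X$ is *efficient* for (VFP) if no $x\in X$ has $F(x)\leq F(\bar x)$. A point $\bar z\in Z$ is *efficient* (*weakly efficient*) for (VMD) if no $(y,u,v,w)\in Z$ has $v\geq\bar v$ (respectively, $v>\bar v$). *Weak duality holds at* $\bar z$ if no $x\in X$ has $F(x)\leq\bar v$.

We use the theorems of Farkas and Gordan (Mangasarian, 1969, Chapter 2). The latter says that the rows of a matrix $M$ are positively independent if and only if $Md>0$ for some $d$.

## 2. Converse Duality Under Second Order Conditions

We need the Fritz John conditions in the following form.

**Lemma 1.** (Mangasarian, 1969, Chapter 11). Let $\bar x$ be a local maximizer of a scalar function $a(x)$ subject to $b(x)\geqq0$ and $c(x)=0$. Let $a$ and $b$ be differentiable at $\bar x$, and let $c$ have continuous first partial derivatives at $\bar x$. Then there are $\alpha\geqq0$, $\mu\geqq0$ and $\beta$, not all zero, such that

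$$\alpha\nabla a(\bar x)+\mu^T\nabla b(\bar x)+\beta^T\nabla c(\bar x)=0,\qquad \mu^Tb(\bar x)=0.$$

As in Craven and Mond (1971) and Gulati and Ahmad (1998), we apply these conditions to the dual.

**Theorem 1.** (Converse Duality). Let $\bar z$ be weakly efficient for (VMD), and let $f$, $h$ and $g$ have continuous second partial derivatives at $\bar y$. If (I) and (II) hold, then $\bar y\in X$. If moreover $\bar z$ is efficient, then $F(\bar y)=\bar v$, and $\bar y$ is efficient for (VFP) whenever weak duality holds at $\bar z$.

**Proof.** Consider the problem of maximizing $s$ over $(y,u,w,s)$ subject to

$$u^T(\nabla\phi(y)-s\nabla h(y))+w^T\nabla g(y)=0,$$

$$\phi(y)-sh(y)\geqq0,\quad w^Tg(y)\geqq0,\quad u\geqq0,\quad w\geqq0.$$

A feasible point near $(\bar y,\bar u,\bar w,0)$ has $(u,w)\neq0$. If it had $s>0$, it would give a point of $Z$ with $v_j=\bar v_j+s$ for all $j$. Hence $(\bar y,\bar u,\bar w,0)$ is a local maximizer.

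Since $\nabla G(\bar y)=-\bar u^TA$, Lemma 1 gives $\beta\in R^n$ and $(\alpha,\gamma,\xi,\eta,\nu)\geqq0$, not all zero, such that

$$H\beta+A^T(\gamma-\xi\bar u)=0, \tag{6}$$

$$A\beta+\eta=0,\qquad \bar u^T\eta=0, \tag{7}$$

$$\nabla g(\bar y)\beta+\xi g(\bar y)+\nu=0, \tag{8}$$

$$\alpha=\bar u^T\nabla h(\bar y)\beta+\gamma^Th(\bar y), \tag{9}$$

$$\gamma_j\phi_j(\bar y)=0,\quad j=1,\dots,k. \tag{10}$$

By (7), $\beta\in C$. By (6), every $d\in C$ satisfies

$$d^TH\beta=-\gamma^TAd\geqq0.$$

Therefore (II) gives $\beta=0$, and so $\eta=0$ and

$$A^T\gamma=\xi A^T\bar u. \tag{11}$$

Suppose that $\xi=0$. Then (11) and (I) give $\gamma=0$, and (8) and (9) give $\nu=0$ and $\alpha=0$. All multipliers vanish, a contradiction. Thus $\xi>0$, and (8) yields $g(\bar y)=-\nu/\xi\leqq0$. That is, $\bar y\in X$.

Now $h(\bar y)>0$, so (3) gives $F(\bar y)\geqq\bar v$. We claim that

$$(\bar y,\ \gamma/\xi,\ F(\bar y),\ \bar w)\in Z. \tag{12}$$

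By (10), $F_j(\bar y)=\bar v_j$ whenever $\gamma_j>0$, so (2) follows from (11). Constraints (3) and (4) are clear. Also $\bar w\neq0$, since otherwise $\bar u\geq0$ and $A^T\bar u=0$, contrary to (I). Hence (5) holds too.

If $\bar z$ is efficient, (12) forces $F(\bar y)=\bar v$. The last assertion now follows from Definition 1. □

**Corollary 1.** In Theorem 1, condition (II) may be replaced by any of the following:

(a) $\bar u>0$ and $B^THB$ is nonsingular, where the columns of $B$ form a basis of $\ker A\neq\{0\}$;

(b) $\bar u>0$ and $A$ has rank $n$;

(c) $d^THd<0$ for all nonzero $d\in C$.

**Proof.** If $\bar u>0$, then $C=\ker A$ is a subspace. Condition (II) then says that no nonzero $\beta\in\ker A$ has $H\beta$ orthogonal to $\ker A$. This holds exactly when (a) or (b) does. Under (c), take $d=\beta$. □

**Remark 1.** If $H$ is definite, so is $B^THB$. Thus Corollary 1 contains Theorem 5 of Gulati and Ahmad (1998). Part (a) admits singular and indefinite Hessians, part (b) places no restriction on $H$, and part (c) admits zero weights.

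The next theorem shows that no weaker hypothesis on $(A,\bar u,H)$ is sufficient.

**Theorem 2.** (Sharpness). Let $A$ be any $k\times n$ matrix, $H$ any symmetric $n\times n$ matrix and $\bar u\geqq0$ any vector in $R^k$. Suppose that (I) or (II) fails. Then there is a problem (VFP) with $C^\infty$ data, $h_j\equiv1$, at most two constraints and a strictly feasible point, whose dual has an efficient solution $(\bar y,\bar u,\bar v,\bar w)$ with the given $A$, $\bar u$, $H$ and with $\bar y\notin X$.

**Proof.** We take $p=0$, $\bar y=0$ and $\bar v=0$.

*Case 1: (I) fails.* Choose $\gamma\geq0$ with $A^T\gamma=0$, and put

$$f_j(y)=(Ay)_j-\|y\|^2,\qquad g(y)=1-\bar u^Tf(y)+\tfrac12y^THy-\|y\|^4,\qquad \bar w=1.$$

Then $L(y)=1+\frac12y^THy-\|y\|^4$. So $\bar z\in Z$, and its matrices are $A$ and $H$. Also $g(0)=1$, while $g(y)<0$ for large $\|y\|$.

If $(y,u,v,w)\in Z$ and $v\geqq0$, then $f(y)\geqq v\geqq0$. Hence

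$$0\leqq\gamma^Tf(y)=-\|y\|^2\sum_j\gamma_j.$$

This gives $y=0$ and $v=0$. Thus $\bar z$ is efficient.

*Case 2: (I) holds and (II) fails.* There is a unit vector $\beta\in C$ with $d^TH\beta\geqq0$ for all $d\in C$. Since $C=\{d:Ad\leqq0,\ -\bar u^TAd\leqq0\}$, Farkas' theorem gives $\gamma\geqq0$ and $\xi\geqq0$ satisfying (6). Replacing $(\gamma,\xi)$ by $(\gamma+\bar u,\xi+1)$, we may assume that $\xi>0$.

Write $y=y'+s\beta$ with $s=\beta^Ty$, and define

$$q(y)=-\bar u^TAy+\tfrac12y^THy,\qquad Q(y)=\|y\|^2+\tfrac{\xi}{2}y^THy,$$

$$\rho(y)=e^{-\xi s}\int_0^se^{\xi r}Q(y'+r\beta)\,dr.$$

Take

$$f(y)=Ay,\qquad g_1=q-\rho,\qquad g_2(y)=2e^{-\xi s}-1,\qquad \bar w=(1,0).$$

The function $\rho$ is smooth and $\rho(y)=O(\|y\|^3)$ near $0$. We have $L(y)=\frac12y^THy-\rho(y)$ and $g(0)=(0,1)$. So $\bar z\in Z$, its matrices are $A$ and $H$, and $\bar y\notin X$.

For a function $\psi$, let $\mathcal D\psi(y)=\nabla\psi(y)\beta+\xi\psi(y)$. From (6) and $\bar u^TA\beta=0$ we get

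$$\mathcal Dq(y)=-\gamma^TAy+\tfrac\xi2y^THy.$$

Differentiation with respect to $s$ gives $\mathcal D\rho=Q$. Therefore

$$\mathcal Dg_1(y)=-\gamma^TAy-\|y\|^2,\qquad \mathcal Dg_2(y)=-\xi. \tag{13}$$

Suppose that $(y,u,v,w)\in Z$ and $v\geq0$. By (3), $Ay\geq0$, so $y\neq0$ and both expressions in (13) are negative. By (2), (5) and (I), $w\neq0$. Multiplying (2) by $\beta$ and using $A\beta\leqq0$ and (4), we obtain

$$0=u^TA\beta+w^T\nabla g(y)\beta\leqq w_1\mathcal Dg_1(y)+w_2\mathcal Dg_2(y)<0,$$

a contradiction. Hence $\bar z$ is efficient.

Finally, by (13), the derivative of $e^{\xi s}g_1(s\beta)$ is $-e^{\xi s}(s\gamma^TA\beta+s^2)$, which tends to $-\infty$ as $s\to\infty$. Since also $g_2(s\beta)\to-1$, we have $g(s\beta)<0$ for large $s$. □

**Remark 2.** Theorem 2 does not say that (I) and (II) are necessary in each individual problem, and its examples need not be convex. It says that a converse theorem covering any other triple $(A,\bar u,H)$ must use further information about the functions. The next section does so.

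## 3. Converse Duality Without Second Derivatives

In this section $f$, $h$ and $g$ are only differentiable, unless stated otherwise. For $\bar z\in Z$ put

$$\Psi=(\phi_1,\dots,\phi_k,G),\qquad \Delta(y)=\|\Psi(y)-\Psi(\bar y)\|_1,$$

$$S=\{y:\Delta(y)=0\},\qquad \theta(y)=\max_ig_i(y).$$

The function $L$ is constant on $S$, and $y\in X$ if and only if $\theta(y)\leqq0$.

Lemma 1 can no longer be applied to constraint (2), so we construct better dual points directly. We use two classical devices: the absolute value penalty (Zangwill, 1967), and the derivation of multipliers by minimizing a penalty function on a compact neighbourhood (McShane, 1973). Here the penalty serves to control every component of $\Psi$ to first order, even when the gradients are linearly dependent.

**Lemma 2.** Let $\bar z$ be weakly efficient for (VMD), with $\bar u>0$. Let $\sigma\in\{1,-1\}$, let $N\subset R^n$ be compact, and let $x^*$ minimize $\sigma\theta$ on $S\cap N$. Assume that

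(a) for each $\varepsilon>0$ there is a $\delta>0$ such that $\sigma(L(y)-L(\bar y))\geqq-\varepsilon\Delta(y)$ whenever $y\in N$ and $\Delta(y)\leqq\delta$;

(b) every minimizer of $\sigma\theta$ on $S\cap N$ is an interior point of $N$;

(c) $\nabla L(x^*)=0$, and the rows of $\nabla\phi(x^*)$ are positively independent.

Then $x^*\in X$. If $\bar z$ is efficient, then also $F(x^*)=\bar v$.

**Proof.** Let $J=\{j:\phi_j(\bar y)=0\}$. We first show that the system

$$\nabla\phi_j(x^*)d>0\quad(j\in J),\qquad \nabla G(x^*)d+\theta(x^*)>0 \tag{14}$$

has no solution. Suppose that $d$ is one.

Put $\bar\lambda=(\bar u,1)$, and fix $\varepsilon>0$ smaller than every component of $\bar\lambda$. Replacing $N$ by $\{y\in N:\Delta(y)\leqq\delta\}$ changes neither $S\cap N$ nor the hypotheses. So by (a) we may assume that

$$\sigma(L(y)-L(\bar y))\geqq-\tfrac\varepsilon2\Delta(y)\quad\text{for all }y\in N. \tag{15}$$

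For small $t>0$, the point $x_t=x^*+td$ lies in $N$. Define

$$\Psi_t=(\phi-t^2h,\ G+t\theta),$$

$$P_t(y)=\sigma\bar\lambda^T\big(\Psi_t(y)-\Psi_t(x_t)\big)+\varepsilon\|\Psi_t(y)-\Psi_t(x_t)\|_1.$$

Let $y_t$ minimize the continuous function $P_t$ on $N$, and set $r_t=\|\Psi_t(y_t)-\Psi_t(x_t)\|_1$.

The functions $h$ and $\theta$ are continuous, hence bounded on $N$. By (c), $L(x_t)=L(\bar y)+o(t)$. Therefore $P_t(y_t)\leqq P_t(x_t)=0$ gives

$$\sigma(L(y_t)-L(\bar y))+t\sigma(\theta(y_t)-\theta(x^*))+\varepsilon r_t\leqq o(t). \tag{16}$$

Since $\Psi_t-\Psi=O(t)$ uniformly on $N$ and $\Psi(x_t)=\Psi(\bar y)+O(t)$, we have $\Delta(y_t)\leqq r_t+O(t)$. With (15) and (16), this yields $\frac\varepsilon2r_t\leqq O(t)$. Hence $\Delta(y_t)=O(t)$.

Hypothesis (a) now shows that the first term in (16) is bounded below by a quantity of order $o(t)$. Dividing by $t$, we get

$$\sigma(\theta(y_t)-\theta(x^*))+\varepsilon r_t/t\leqq o(1). \tag{17}$$

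Every cluster point of $y_t$ as $t\to0$ lies in $S\cap N$. By the choice of $x^*$, the lower limit of the first term in (17) is therefore nonnegative. It follows that

$$r_t=o(t),\qquad \theta(y_t)\to\theta(x^*).$$

Thus every cluster point minimizes $\sigma\theta$ on $S\cap N$, and by (b) the point $y_t$ is interior to $N$ for small $t$. Moreover, $r_t=o(t)$, (3), (4) and (14) give, for small $t$,

$$\phi_j(y_t)-t^2h_j(y_t)=\phi_j(\bar y)+t\nabla\phi_j(x^*)d+o(t)>0,\quad j=1,\dots,k, \tag{18}$$

$$G(y_t)+t\theta(y_t)=G(\bar y)+t\big(\nabla G(x^*)d+\theta(x^*)\big)+o(t)>0. \tag{19}$$

Fix such a $t$. Let $\Lambda=\bar\lambda+\{-\varepsilon,\varepsilon\}^{k+1}$, a finite set of positive vectors. For $\lambda\in\Lambda$ and $i=1,\dots,m$, put

$$\ell_{\lambda i}=\sigma\Big[\sum_{j=1}^k\lambda_j(\phi_j-t^2h_j)+\lambda_{k+1}(G+tg_i)-\lambda^T\Psi_t(x_t)\Big].$$

If $\sigma=1$, then $P_t=\max_{\lambda,i}\ell_{\lambda i}$. If $\sigma=-1$, fix an $i$ with $g_i(y_t)=\theta(y_t)$. Then $P_t\leqq\max_\lambda\ell_{\lambda i}$, with equality at $y_t$. In both cases $y_t$ is an unconstrained local minimizer of a maximum of finitely many differentiable functions $\ell_{\lambda i}$, and those active at $y_t$ have $g_i(y_t)=\theta(y_t)$.

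The active functions have no common descent direction. By Gordan's theorem, there are numbers $\pi_{\lambda i}\geqq0$ with sum one, indexed by the active pairs, such that $\sum\pi_{\lambda i}\nabla\ell_{\lambda i}(y_t)=0$. Set

$$u_j=\sum\pi_{\lambda i}\lambda_j>0,\qquad v_j=\bar v_j+t^2,\qquad w=\sum\pi_{\lambda i}\lambda_{k+1}(\bar w+te_i),$$

where $e_i$ is the $i$th unit vector of $R^m$. Then $(y_t,u,v,w)$ satisfies (2) and (5). It satisfies (3) by (18). It satisfies (4) by (19), since $w^Tg(y_t)$ is a positive multiple of $G(y_t)+t\theta(y_t)$. As $v>\bar v$, this contradicts weak efficiency. Hence (14) has no solution.

By (c), some $d$ satisfies $\nabla\phi(x^*)d>0$. If $\theta(x^*)>0$, a small positive multiple of $d$ would solve (14). Therefore $x^*\in X$. Since $\phi(x^*)=\phi(\bar y)$, we have $F(x^*)\geqq\bar v$, with equality in the components $j\in J$.

Finally, no $d$ satisfies both $\nabla G(x^*)d>0$ and $\nabla\phi_j(x^*)d>0$ for all $j\in J$, since a large multiple of it would solve (14). Gordan's theorem gives $(\gamma,\xi)\geq0$, with $\gamma_j=0$ for $j\notin J$, such that

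$$\gamma^T\nabla\phi(x^*)+\xi\nabla G(x^*)=0.$$

By (c), $\nabla G(x^*)=-\bar u^T\nabla\phi(x^*)\neq0$, so $\gamma\neq0$. As $G(x^*)=G(\bar y)\geqq0$, we obtain

$$(x^*,\ \gamma,\ F(x^*),\ \xi\bar w)\in Z. \tag{20}$$

If $\bar z$ is efficient, this forces $F(x^*)=\bar v$. □

**Theorem 3.** (Converse Duality for Differentiable Data). Let $\bar z$ be weakly efficient for (VMD). Suppose that $\bar u>0$, that (I) holds, and that

**(III)** there is a $\sigma\in\{1,-1\}$ such that, for every $\varepsilon>0$, the point $\bar y$ is a strict local minimizer of $\sigma L+\varepsilon\Delta$.

Then $\bar y\in X$. If moreover $\bar z$ is efficient, then $F(\bar y)=\bar v$, and $\bar y$ is efficient for (VFP) whenever weak duality holds at $\bar z$.

**Proof.** Since $\sigma L+\Delta$ is constant on $S$, (III) gives a closed ball $N$ centred at $\bar y$ with $S\cap N=\{\bar y\}$. By compactness, $y\in N$ and $\Delta(y)\to0$ imply $y\to\bar y$. Hence (III) implies hypothesis (a) of Lemma 2. Hypotheses (b) and (c) hold with $x^*=\bar y$, and the result follows. □

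Condition (III) holds at every strict local minimizer or maximizer of $L$. So Theorem 3 also contains the converse theorem of Gulati and Ahmad (1998).

Condition (III) also follows from strict generalized convexity assumptions of the kind used for weak duality. A function $\psi$ that is quasiconvex at $\bar y$ satisfies

$$\psi(y)\leqq\psi(\bar y)\ \Rightarrow\ \nabla\psi(\bar y)(y-\bar y)\leqq0.$$

Strict pseudoconvexity at $\bar y$ means that this implication holds with a strict conclusion for $y\neq\bar y$.

**Corollary 2.** Let $\bar z$ be efficient for (VMD), let $\bar u>0$ and let (I) hold. Assume any of the following:

(a) $L$ is strictly pseudoconvex at $\bar y$;

(b) $\Psi$ is $C^1$ near $\bar y$, $\bar u^T\phi$ is strictly pseudoconvex at $\bar y$, and $G$ is quasiconvex at $\bar y$;

(c) $\Psi$ is $C^1$ near $\bar y$, all its components are quasiconvex at $\bar y$, and one of them is strictly pseudoconvex at $\bar y$.

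Then $\bar y$ is efficient for (VFP) and $F(\bar y)=\bar v$.

**Proof.** In each case, $y\neq\bar y$ and $\Psi(y)\leqq\Psi(\bar y)$ would give $\nabla L(\bar y)(y-\bar y)<0$, which is impossible. In particular $S=\{\bar y\}$.

Under (a), $\bar y$ is a strict minimizer of $L$, so (III) holds.

Under (b) or (c), write $L$ as the sum of $\bar u^T\phi$ and $G$, or of the $\bar u_j\phi_j$ and $G$, respectively. Let $\psi$ be one of the summands. By (I) and (2), $\nabla\psi(\bar y)\neq0$. Choose $b$ with $\nabla\psi(\bar y)b=1$. For $y$ near $\bar y$, the implicit function theorem gives $\tau(y)$ with

$$\psi(y-\tau(y)b)=\psi(\bar y),$$

and $\tau(y)\to0$ as $y\to\bar y$. By the mean value theorem, $\psi(y)-\psi(\bar y)=\tau(y)(1+o(1))$. The quasiconvexity inequality, applied to $y-\tau(y)b$, gives

$$\nabla\psi(\bar y)(y-\bar y)\leqq\tau(y)=\psi(y)-\psi(\bar y)+o(\Delta(y)).$$

Adding over the summands, we get $0\leqq L(y)-L(\bar y)+o(\Delta(y))$. Since $\Delta(y)>0$ for $y\neq\bar y$, (III) holds with $\sigma=1$.

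Theorem 3 now gives $\bar y\in X$ and $F(\bar y)=\bar v$. If $x\in X$ and $F(x)\leq\bar v$, then $x\neq\bar y$ and $\Psi(x)\leqq0\leqq\Psi(\bar y)$, which was excluded above. □

When $\bar y$ is not isolated in $S$, it can be infeasible even for a linear program. For instance, if $x_1$ is minimized over $[0,1]^2$, then $\bar y=(0,2)$ is part of an optimal dual solution. The next theorem recovers a primal solution in such cases.

**Theorem 4.** (Attainment of the Dual Value). Let $\bar z$ be efficient for (VMD), let $\bar u>0$ and let (I) hold. Suppose that

(a) each $\phi_j$ is pseudoconvex on $R^n$ and $L$ is pseudoconvex at $\bar y$;

(b) the set $S_0=\{y\in S:\theta(y)\leqq\theta(\bar y)\}$ is bounded.

Then (VFP) has an efficient solution $x^*$ with $F(x^*)=\bar v$.

Hypotheses (a) and (b) hold, in particular, if the $f_j$ and $g_i$ are convex, the $h_j$ are concave, and $X$ is nonempty and bounded.

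**Proof.** By (2) and (a), $\bar y$ minimizes $L$ on $R^n$. Hence so does every point of $S$, and $\nabla L=0$ on $S$. Let $N$ be a closed ball containing $S_0$ in its interior, and let $x^*$ minimize $\theta$ on $S\cap N$. All such minimizers lie in $S_0$. Thus hypotheses (a) and (b) of Lemma 2 hold with $\sigma=1$.

By (I) and Gordan's theorem, there is a $\hat y$ with $\phi(\hat y)<\phi(\bar y)=\phi(x^*)$. Pseudoconvexity gives $\nabla\phi(x^*)(\hat y-x^*)<0$, so hypothesis (c) of Lemma 2 holds as well. Therefore $x^*\in X$ and $F(x^*)=\bar v$.

If $x\in X$ and $F(x)\leq\bar v$, then $\bar u>0$ gives $L(x)<0\leqq L(\bar y)$, a contradiction. Hence $x^*$ is efficient.

For the last assertion, (5) gives $\bar v_j\geqq0$ whenever $h_j$ is nonlinear. So the $\phi_j$ and $L$ are convex. The convex function $\theta$ has the nonempty bounded level set $X$, and therefore all its level sets are bounded (Rockafellar, 1970, Corollary 8.7.1). □

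**Remark 3.** For the Lagrangian dual of a scalar convex program, Geoffrion (1971) obtained converse duality without second derivatives, using a unique minimizer of the Lagrangian. Conclusions of the form in Theorem 4 go back to Dorn (1960) for quadratic programs. Boţ et al. (2012) proved one for a different dual of a linear vector problem. The additional difficulty in (VMD) is that the $k+1$ inequalities (3) and (4) must be preserved separately.

**Theorem 5.** (Normalized Weights). Theorems 1, 3 and 4 and their corollaries remain true if the constraint $\sum_ju_j=1$ is added to (VMD). So does Theorem 2, for $\sum_j\bar u_j=1$.

**Proof.** A point of $Z$ with $u\neq0$ can be normalized, without changing $v$, by dividing $(u,w)$ by $\sum_ju_j$. So it suffices to check that $\bar z$ was compared only with such points.

In the proof of Theorem 1, points near $\bar z$ have $u\neq0$ because now $\bar u\neq0$. The point (12) has $\gamma\neq0$ by (11) and (I). In Lemma 2, the point $(y_t,u,v,w)$ has $u>0$, and the point (20) has $\gamma\neq0$. In Theorem 2, normalization only shrinks $Z$ and retains $\bar z$. □

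In the following examples $h_j\equiv1$.

**Example 1.** Let $\psi=\psi(x_2,x_3)$ vanish at the origin and have it as its only critical point. Take

$$f=(x_1+\psi,\ x_1+2\psi),\qquad g=-x_1.$$

Every point of $Z$ has $w=u_1+u_2>0$, $y_2=y_3=0$ and $y_1\leqq0$. So $\bar z=(0,(1,1),0,2)$ is efficient. Here $L=3\psi$, and the two rows of $A$ are equal and nonzero.

For $\psi=x_2^2-x_3^2$, Theorem 1 applies although $H$ is singular and indefinite, while (III) fails. For $\psi=|x_2|^{3/2}+x_3^4$, Theorem 3 applies although $H$ does not exist.

**Example 2.** Condition (I) cannot be omitted from Theorems 3 and 4. Take

$$f=((x-1)^2,\ (x+1)^2),\qquad g=x^2-\tfrac14.$$

By (2), every point of $Z$ has $y\in[-1,1]$, where $f_1$ strictly decreases and $f_2$ strictly increases. So $\bar z=(\frac34,(7,1),f(\frac34),0)$ is efficient. All other hypotheses hold, but $\bar v\notin F(X)$.

**Example 3.** Neither can $\bar u>0$ be omitted from these theorems. Take

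$$f=(x_1,x_2),\qquad g=(x_1-2)^2+(x_1+x_2)^2-1.$$

Every point of $Z$ has $w>0$ and $v_1+v_2\leqq y_1+y_2=-u_2/(2w)\leqq0$. So $\bar z=(0,(4,0),0,1)$ is efficient. Here $A$ is the identity and $L$ is strictly convex, but $\bar v\notin F(X)$.

**Example 4.** Hypothesis (b) cannot be omitted from Theorem 4. Take

$$f=x_1,\qquad g=(-x_1,\ 1-x_1+e^{x_2}).$$

Every point of $Z$ has $w_2=0$, $u=w_1>0$ and $y_1\leqq0$. The dual maximum is $0$ and is attained at $\bar y=0$, whereas $f>1$ on $X$.

## 4. Particular Cases

(a) Let $h_j\equiv1$ for all $j$. Then (VMD) amounts to maximizing $f(y)$ subject to

$$u^T\nabla f(y)+w^T\nabla g(y)=0,\qquad w^Tg(y)\geqq0,\qquad (u,w)\geq0,$$

a dual of the type considered by Weir and Mond (1986). The theorems above apply with $\bar v=f(\bar y)$ and $A=\nabla f(\bar y)$.

(b) Let $k=1$ and $\bar u>0$. Conditions (I) and (II) say that $A\neq0$ and that $A\beta=0$, $H\beta\in\operatorname{range}A^T$ force $\beta=0$. Equivalently,

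$$\det\begin{pmatrix}H&A^T\\A&0\end{pmatrix}\neq0.$$

Nonsingularity of $H$, the classical assumption for the Wolfe dual, is not sufficient here. This follows from Theorem 2 with $A=(1,0)$ and $H=\begin{pmatrix}0&1\\1&0\end{pmatrix}$.

(c) Let $f$, $h$ and $g$ be affine, so that $H=0$. Let $\bar z$ be efficient for (VMD), with $\bar u>0$ and (I). If $A$ has rank $n$, Corollary 1(b) gives $\bar y\in X$ and $F(\bar y)=\bar v$. If $X$ is nonempty and bounded, then, whatever the rank of $A$, Theorem 4 shows that $\bar v$ is the value of an efficient solution of (VFP).
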